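\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}

\title{Short Proofs for Maximal Guesswork Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit \emph{maximal guesswork leakage}, the logarithm of the largest factor by which an observation $Y$ can shorten the expected search for a randomized function of $X$. Kurri, Managoli, and Prabhakaran determined its pointwise form for every finite source, and its average form for the binary erasure source. We prove both theorems at full strength, each in a few lines from the definitions. The pointwise theorem follows from a target whose optimal guessing order is unaffected by the observation. The erasure theorem, whose original proof occupies several pages, follows by alternating between two guessing lists. In addition, by writing guesswork as a sum over pairs of symbols, we obtain a single-letter formula for the maximal guesswork leakage of an arbitrary finite source, a case those authors left open.
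\end{abstract}

\section{Introduction}
An attacker who can test candidate passwords or keys one at a time will eventually find the right one, so security rests on how long the search takes. A natural measure of this effort is \emph{guesswork}, the expected number of trials under the best search order~\cite{Massey94,Arikan96}. Released data helps such an attacker to the extent that it suggests a better order.

The designer of a system seldom knows which secret will be attacked. Issa~\emph{et al.}~\cite{IssaWK20} addressed this, for an adversary with one guess, by taking the worst case over all randomized functions $U$ of the private data $X$. Osia~\emph{et al.}~\cite{Osia19} measured leakage by the drop in the guesswork of $X$ itself. Kurri, Managoli, and Prabhakaran~\cite{KurriMP24} combined the two viewpoints in \emph{maximal guesswork leakage} and proved two principal theorems about it. The first identifies the leakage of a single outcome $y$ with a R\'enyi divergence of order infinity. Saeidian~\emph{et al.}~\cite{Saeidian24} arrive at the same divergence through error probabilities and general cost functions. The second theorem gives the value $\log\frac{2}{1+p}$ for the binary erasure source. It is the only evaluation of maximal guesswork leakage itself in~\cite{KurriMP24}, and it has by far the longest proof there.

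In this paper, we give short, self-contained proofs of both theorems. Our contributions are the following.
\begin{itemize}
\item We prove the pointwise theorem for every non-decreasing unbounded cost of the guessing number (Theorem~\ref{thm:pw}). One fixed guessing order is optimal for our choice of $U$ both before and after the observation, so the ratio of costs can be written down at once.
\item We prove the erasure theorem (Theorem~\ref{thm:bes}). A relaxation and three exchange procedures in~\cite{KurriMP24} are replaced by one explicit guessing strategy. This strategy, interlacing, is known from the literature on guessing with side information~\cite{BracherHL19,GraczykLMP22}.
\item We determine maximal guesswork leakage for every finite source (Theorem~\ref{thm:gen}). To our knowledge this formula is new. Its proof is also much shorter than the original proof of the erasure case.
\item We show that the choice of $U$ made for Theorem~\ref{thm:pw} also yields the pointwise theorem of~\cite{KurriMP24} for oblivious guessing (Theorem~\ref{thm:obl}).
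\end{itemize}
Complete proofs are in the appendices.

\section{Preliminaries}
All alphabets are finite. Letters of probability zero play no role, so we take $P_X(x)>0$ for all $x\in\mathcal{X}$. We write $U-X-Y$ for a Markov chain, and set $a/0=\infty$ for $a>0$ and $0/0=1$.

\subsection{R\'enyi Divergence}
\begin{definition}[R\'enyi divergence of order infinity~\cite{Renyi61}]
For distributions $P$ and $Q$ on $\mathcal{X}$,
\begin{align}
D_\infty(P\|Q)=\log\max_{x:P(x)>0}\frac{P(x)}{Q(x)}.
\end{align}
\end{definition}

\subsection{Guesswork}
\begin{definition}[Guesswork~\cite{Massey94,Arikan96}]
A guessing function is a bijection $G:\mathcal{U}\to[1:|\mathcal{U}|]$, where $G(u)$ is the position of $u$ in the adversary's list. The guesswork of $U$, without and with side information $Z$, is
\begin{align}
\gamma(U)=\min_G\E[G(U)],\quad
\gamma(U|Z)=\min_{\{G_z\}}\E[G_Z(U)],
\end{align}
where a separate list $G_z$ may be chosen for each value $z$.
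\end{definition}
If $h$ is non-decreasing, then $\E[h(G(U))]$ is minimized by listing the symbols from most to least likely, since exchanging a pair that is out of order cannot raise the cost. In particular, a uniform variable on $m$ symbols has guesswork $(m+1)/2$.

\section{Maximal Guesswork Leakage}
In the following definitions, the alphabet of $U$ may be any finite set.
\begin{definition}[Maximal guesswork leakage~\cite{KurriMP24}]
For a joint distribution $P_{XY}$,
\begin{align}
\mathcal{L}^G(X\to Y)=\sup_{U:U-X-Y}\log\frac{\gamma(U)}{\gamma(U|Y)}.
\end{align}
\end{definition}
\begin{definition}[Pointwise maximal guesswork leakage~\cite{KurriMP24}]
For $h:\mathbb{N}\to[0,\infty)$ and $y$ with $P_Y(y)>0$,
\begin{align}
&\mathcal{L}^{h(G)\textup{-pw}}(X\to y)\nonumber\\
&\quad=\sup_{U:U-X-Y}\log\frac{\min_G\E[h(G(U))]}{\min_G\E[h(G(U))|Y=y]}.\label{eq:pwdef}
\end{align}
\end{definition}

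We begin with the pointwise leakage.
\begin{theorem}[{Pointwise leakage~\cite[Theorems~1 and~2]{KurriMP24}}]\label{thm:pw}
Let $h:\mathbb{N}\to[0,\infty)$ be non-decreasing and unbounded. For every $P_{XY}$ and every $y$ with $P_Y(y)>0$,
\begin{align}
\mathcal{L}^{h(G)\textup{-pw}}(X\to y)=D_\infty(P_X\|P_{X|Y=y}).
\end{align}
\end{theorem}
\begin{remark}
In~\cite{KurriMP24}, the upper bound is imported from the theorem on maximal realizable cost~\cite[Theorem~16]{IssaWK20}. The lower bound uses the shattering technique of~\cite{IssaWK20}: an extremal letter $x^*$ is split into many symbols, the other letters are kept, and the prior and posterior are sorted separately once the split is fine enough. We retain the idea of splitting $x^*$, but send every other letter to the first of its fragments. This removes the sorting.
\end{remark}
\begin{proof}[Proof sketch of Theorem~\ref{thm:pw}]
An inequality $P_X\le cP_{X|Y=y}$ survives any channel $P_{U|X}$, which gives the upper bound. For the lower bound, take $U$ uniform on $[1:m]$ when $X=x^*$ and $U=1$ otherwise, and let $m\to\infty$. See Appendix~\ref{app:pw}.
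\end{proof}

We turn to the leakage averaged over $Y$.
\begin{theorem}[{Binary erasure source~\cite[Theorem~3]{KurriMP24}}]\label{thm:bes}
Let $X$ be uniform on $\{0,1\}$. Independently of $X$, let $Y$ be the erasure symbol $\mathrm{e}$ with probability $p\in[0,1)$, and let $Y=X$ otherwise. Then
\begin{align}
\mathcal{L}^G(X\to Y)=\log\frac{2}{1+p}.
\end{align}
\end{theorem}
\begin{remark}
The proof in~\cite{KurriMP24} fixes $P_U$ and bounds the smallest possible value of $\gamma(U|X)$ (Claim~1 there). It relaxes the two conditional distributions to non-negative vectors, makes their supports disjoint, balances the support sizes, and finally swaps symbols into an alternating pattern. We do not need this minimization, because $\gamma(U)\le2\gamma(U|X)$ suffices and a single list witnesses it. The inequality itself is not new. Both it and that claim are special cases of a lemma of Bracher~\emph{et al.}~\cite[Lemma~5]{BracherHL19}, proved by reducing to deterministic side information and optimizing over it. Graczyk~\emph{et al.}~\cite[Lemma~2]{GraczykLMP22} call the resulting bound the interlaced-guessing lemma. We prove the case we use directly.
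\end{remark}
\begin{proof}[Proof sketch of Theorem~\ref{thm:bes}]
We have $\gamma(U|Y)=p\gamma(U)+(1-p)\gamma(U|X)$. An adversary who does not know $X$ can alternate between the lists for $X=0$ and $X=1$, losing at most a factor of two. This factor is approached when $U$ consists of $X$ and a large independent uniform variable. See Appendix~\ref{app:bes}.
\end{proof}

The preceding argument relies on $Y$ revealing either all of $X$ or nothing. For a general source, the relevant quantity is the overlap between two rows of the channel,
\begin{align}
K(x,x')=\sum_{y\in\mathcal{Y}}\min\{P_{Y|X}(y|x),P_{Y|X}(y|x')\},
\end{align}
which is one minus their total variation distance. For a distribution $Q$ on $\mathcal{X}$, put
\begin{align}
\kappa(Q)=\sum_{x,x'\in\mathcal{X}}Q(x)Q(x')K(x,x').
\end{align}
\begin{theorem}[Arbitrary finite sources]\label{thm:gen}
For every $P_{XY}$,
\begin{align}\label{eq:gen}
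\mathcal{L}^G(X\to Y)=-\log\min_Q\kappa(Q),
\end{align}
where $Q$ ranges over the distributions on the support of $X$.
\end{theorem}
\begin{remark}
The leakage thus depends on $P_X$ only through its support. The minimization in~\eqref{eq:gen} is a convex quadratic program, because
\begin{align}
\kappa(Q)=\sum_{y}\int_0^1 Q\big(\{x:P_{Y|X}(y|x)>t\}\big)^2\,dt.
\end{align}
\end{remark}
\begin{proof}[Proof sketch of Theorem~\ref{thm:gen}]
We write guesswork as a sum of pairwise minima of probabilities, as in the classical formula for Gini's mean difference. We then decompose $P_U$ into uniform distributions on its $k$ most likely symbols. These are the extreme points of the set of distributions with a given ordering, as noted in~\cite[Remark~3]{Osia19}. Observing $Y$ leaves each component with at least a fraction $\min_Q\kappa(Q)$ of its contribution. A partial shattering of $X$ shows that this fraction cannot be improved. See Appendix~\ref{app:gen}.
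\end{proof}

\begin{corollary}[Binary inputs and erasure channels]
If $|\mathcal{X}|=k$ and $K(x,x')=p$ whenever $x\ne x'$, then
\begin{align}
\mathcal{L}^G(X\to Y)=\log\frac{k}{1+(k-1)p}.
\end{align}
\end{corollary}
Indeed, $\kappa(Q)=p+(1-p)\sum_xQ(x)^2$ is then smallest for uniform $Q$. The corollary covers the $k$-ary erasure channel with any full-support prior, and every source with binary $X$. In particular, it gives a second proof of Theorem~\ref{thm:bes} that does not use interlacing.

\section{Oblivious Guesswork Leakage}
An oblivious adversary draws independent guesses from a distribution $P_{\hat U}$ of its choice. Let $N$ be the index of its first correct guess. Following Salamatian~\emph{et al.}~\cite{Salamatian19}, its cost for $\rho>0$ is the generalized binomial coefficient $V_\rho=\binom{N+\rho-1}{\rho}$.
\begin{definition}[Pointwise oblivious leakage~\cite{KurriMP24}]
For $\rho>0$ and $y$ with $P_Y(y)>0$,
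\begin{align}
&\mathcal{L}_\rho^{\textup{pw-oblv-}G}(X\to y)\nonumber\\
&\quad=\sup_{U:U-X-Y}\log\frac{\inf_{P_{\hat U}}\E[V_\rho]}{\inf_{P_{\hat U}}\E[V_\rho|Y=y]}.
\end{align}
\end{definition}
\begin{theorem}[{Pointwise oblivious leakage~\cite[Theorem~5]{KurriMP24}}]\label{thm:obl}
For every $P_{XY}$, every $\rho>0$, and every $y$ with $P_Y(y)>0$,
\begin{align}
\mathcal{L}_\rho^{\textup{pw-oblv-}G}(X\to y)=D_\infty(P_X\|P_{X|Y=y}).
\end{align}
\end{theorem}
\begin{remark}
The averaged counterpart~\cite[Theorem~4]{KurriMP24} is obtained there by combining two earlier results, and we do not revisit it.
\end{remark}
\begin{proof}[Proof sketch of Theorem~\ref{thm:obl}]
The inequality and the variable $U$ used for Theorem~\ref{thm:pw} apply again. Only the evaluation of the optimal cost changes. See Appendix~\ref{app:obl}.
\end{proof}

\appendices

\section{Proof of Theorem~\ref{thm:pw}}\label{app:pw}
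Let $x^*$ maximize $P_X(x)/P_{X|Y}(x|y)$. Put $a=P_X(x^*)>0$, $b=P_{X|Y}(x^*|y)$, and $c=a/b\in[1,\infty]$.

For the upper bound we may assume $c<\infty$. Multiplying $P_X(x)\le cP_{X|Y}(x|y)$ by $P_{U|X}(u|x)$ and summing over $x$ gives
\begin{align}\label{eq:dom}
P_U(u)\le cP_{U|Y}(u|y).
\end{align}
Hence $\E[h(G(U))]\le c\,\E[h(G(U))|Y=y]$ for every $G$, and the ratio in~\eqref{eq:pwdef} is at most $c$.

For the lower bound, let $U$ be uniform on $[1:m]$ if $X=x^*$, and let $U=1$ otherwise. Its distribution is
\begin{align}\label{eq:test}
\Big(1-r+\frac rm,\ \frac rm,\ \dots,\ \frac rm\Big),
\end{align}
with $r=a$ a priori and $r=b$ given $Y=y$. This vector is non-increasing, so $G(u)=u$ is optimal in both cases. The ratio in~\eqref{eq:pwdef} therefore equals
\begin{align}
\frac{(1-a)h(1)+a\bar h_m}{(1-b)h(1)+b\bar h_m},\quad\text{where }\bar h_m=\frac1m\sum_{i=1}^mh(i).
\end{align}
Since $\bar h_m\ge\frac12h(\lceil m/2\rceil)\to\infty$, the ratio tends to $a/b=c$, also when $b=0$.\hfill$\square$

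\section{Proof of Theorem~\ref{thm:bes}}\label{app:bes}
Let $U-X-Y$. The erasure event is independent of $(U,X)$, and outside it $Y=X$. Thus
\begin{align}\label{eq:erase}
\frac{\gamma(U|Y)}{\gamma(U)}=p+(1-p)\frac{\gamma(U|X)}{\gamma(U)}.
\end{align}

Let $G_0$ and $G_1$ be optimal lists given $X=0$ and $X=1$. Form a list $G$ by taking entries from them alternately, skipping repeats. The first $k$ entries of both lists lie within the first $2k$ positions of $G$, so $G(U)\le2G_X(U)$. Taking expectations gives $\gamma(U|X)/\gamma(U)\ge\frac12$.

Conversely, let $U=(X,S)$, where $S$ is uniform on $[1:m]$ and independent of $(X,Y)$. Then $U$ is uniform on $2m$ symbols, and on $m$ symbols given $X$, so
\begin{align}
\frac{\gamma(U|X)}{\gamma(U)}=\frac{m+1}{2m+1}\to\frac12.
\end{align}
The infimum of~\eqref{eq:erase} over $U$ is therefore $p+\frac{1-p}{2}=\frac{1+p}{2}$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:gen}}\label{app:gen}
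Write $W=P_{Y|X}$, $s\wedge t=\min\{s,t\}$, and $\kappa^*=\min_Q\kappa(Q)$. Since $0\le K\le1$ and $K(x,x)=1$, we have $1/|\mathcal{X}|\le\kappa^*\le1$.

If $a_1\ge\dots\ge a_n$, then $\sum_{i,j}a_i\wedge a_j=\sum_k(2k-1)a_k$, because exactly $2k-1$ ordered pairs $(i,j)$ have $\max\{i,j\}=k$. Applying this to $P_U$, and to $P_{UY}(\cdot,y)$ for each $y$, gives
\begin{align}
2\gamma(U)-1&=\sum_{u,v}P_U(u)\wedge P_U(v),\label{eq:pair1}\\
2\gamma(U|Y)-1&=\sum_{u,v}\sum_yP_{UY}(u,y)\wedge P_{UY}(v,y).\label{eq:pair2}
\end{align}

We first prove the upper bound. Let $U-X-Y$, label the support of $U$ by $[1:n]$ so that $P_U$ is non-increasing, and set $P_U(n+1)=0$. For $k\in[1:n]$, define
\begin{align}
d_k=P_U(k)-P_U(k+1),\quad Q_k=\frac1k\sum_{u\le k}P_{X|U=u}.
\end{align}
Then $d_k\ge0$, each $Q_k$ is a distribution on $\mathcal{X}$, and
\begin{align}\label{eq:layer}
P_U(u)\wedge P_U(v)=\sum_{k\ge\max\{u,v\}}d_k.
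\end{align}
By the Markov property, for all $u$, $v$, and $y$,
\begin{align}
P_{UY}(u,y)&=P_U(u)\sum_{x,x'}P_{X|U}(x|u)P_{X|U}(x'|v)W(y|x)\nonumber\\
&\ge\big(P_U(u)\wedge P_U(v)\big)\sum_{x,x'}P_{X|U}(x|u)\nonumber\\
&\qquad\times P_{X|U}(x'|v)\big(W(y|x)\wedge W(y|x')\big).
\end{align}
The last expression is symmetric in $u$ and $v$, so it is also a lower bound on $P_{UY}(u,y)\wedge P_{UY}(v,y)$. Substituting it into~\eqref{eq:pair2} and using~\eqref{eq:layer}, we get
\begin{align}
&2\gamma(U|Y)-1\nonumber\\
&\ge\sum_kd_k\sum_{u,v\le k}\sum_{x,x'}P_{X|U}(x|u)P_{X|U}(x'|v)K(x,x')\\
&=\sum_kd_kk^2\kappa(Q_k)\\
&\ge\kappa^*\sum_kd_kk^2\\
&=\kappa^*\big(2\gamma(U)-1\big),\label{eq:last}
\end{align}
where~\eqref{eq:last} follows by summing~\eqref{eq:layer} over $u,v$ and comparing with~\eqref{eq:pair1}. As $\kappa^*\le1$, this yields $\gamma(U|Y)\ge\kappa^*\gamma(U)$.

We now prove the lower bound. Fix a distribution $Q$ with rational entries. For $n$ a multiple of their denominators, choose $x_1,\dots,x_n$ in which each $x$ occurs $nQ(x)$ times. Let $\delta=\min_xP_X(x)>0$, and define $U$ on $[0:n]$, with $U-X-Y$, by
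\begin{align}
P_{UX}(u,x)&=\frac{\delta}{n}\mathbf{1}\{x=x_u\},\quad u\in[1:n],\\
P_{UX}(0,x)&=P_X(x)-\delta Q(x).
\end{align}
These numbers are non-negative and have $X$-marginal $P_X$. For $u\ge1$, we have $P_U(u)=\delta/n$ and $P_{UY}(u,y)=\delta W(y|x_u)/n$. So the pairs with $u,v\ge1$ contribute exactly $\delta n$ to~\eqref{eq:pair1} and $\delta n\kappa(Q)$ to~\eqref{eq:pair2}. In either sum, the pairs with $u=0$ contribute at most $\sum_vP_U(v)=1$, and likewise those with $v=0$. Hence, as $n\to\infty$,
\begin{align}
\frac{\gamma(U)}{\gamma(U|Y)}=\frac{\delta n+O(1)}{\delta n\kappa(Q)+O(1)}\to\frac{1}{\kappa(Q)}.
\end{align}
Rational distributions are dense and $\kappa$ is continuous, so $\mathcal{L}^G(X\to Y)\ge-\log\kappa^*$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:obl}}\label{app:obl}
Let $\alpha=1/(1+\rho)$ and $\|R\|_\alpha=(\sum_uR(u)^\alpha)^{1/\alpha}$. The optimal oblivious cost for $U\sim R$ is $\|R\|_\alpha$~\cite[Lemma~2]{Salamatian19}, and we recall why. Given $U=u$, the index $N$ is geometric with parameter $q_u=P_{\hat U}(u)$. By the binomial series, the conditional mean of $V_\rho$ is $q_u^{-\rho}$, which is infinite if $q_u=0$. When $\E[V_\rho]$ is finite, H\"older's inequality on the support of $R$ gives
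\begin{align}
\sum_uR(u)^\alpha=\sum_u\big(R(u)q_u^{-\rho}\big)^\alpha q_u^{1-\alpha}\le\big(\E[V_\rho]\big)^\alpha,
\end{align}
with equality for $q_u\propto R(u)^\alpha$.

Take $a$, $b$, and $c$ as in Appendix~\ref{app:pw}. If $c<\infty$, then~\eqref{eq:dom} gives $\|P_U\|_\alpha\le c\|P_{U|Y=y}\|_\alpha$, which is the upper bound. For the distribution $R$ in~\eqref{eq:test},
\begin{align}
\frac{\|R\|_\alpha^\alpha}{m^{1-\alpha}}=\frac{(1-r+r/m)^\alpha}{m^{1-\alpha}}+\frac{m-1}{m}r^\alpha\to r^\alpha
\end{align}
as $m\to\infty$. Using this with $r=a$ and $r=b$ shows that the ratio of the optimal costs tends to $a/b=c$.\hfill$\square$

\end{document}
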